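# A Short Proof of the Chernousova–Golubev Risk Bound for Spectral Cut-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of a vector $\beta$ in the ill-posed linear model $Y=X\beta+\sigma\xi$ by spectral cut-off, with the cut-off frequency chosen by Mallows' $C_p$. Although this rule is designed for the prediction error, Chernousova and Golubev bounded its estimation risk and deduced that it is rate optimal over ellipsoids. We give a short, self-contained proof of a stronger bound with explicit constants. It uses one exponential supermartingale, which controls both the bias and the stochastic error, and it needs no chaining. A supplementary argument recovers their asymptotic minimax bound with a smaller constant.

**Keywords:** ill-posed linear model, spectral cut-off, Mallows' $C_p$, oracle inequality, exponential supermartingale, minimax risk.

**2020 Mathematics Subject Classification:** Primary 62J05; secondary 62C20, 60G42.

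## 1 Introduction and main result

Suppose that we observe

$$Y=X\beta+\sigma\xi ,$$

where $X$ is a known $n\times p$ matrix of rank $p$, the noise level $\sigma>0$ is known, and $\xi$ is a standard Gaussian vector. The aim is to estimate $\beta\in\mathbb R^p$ in the Euclidean norm.

Let $e_1,\dots,e_p$ be orthonormal eigenvectors of $X^\top X$ with eigenvalues $\lambda(k)$, and put $\beta(k)=\langle\beta,e_k\rangle$. Then

$$Z(k)\stackrel{\rm def}{=}\frac{\langle Y,Xe_k\rangle}{\sqrt{\lambda(k)}}=\sqrt{\lambda(k)}\,\beta(k)+\sigma\varepsilon_k$$

with independent standard Gaussian $\varepsilon_k$. The spectral cut-off estimators are

$$\hat\beta^m=\sum_{k\le m}\frac{Z(k)}{\sqrt{\lambda(k)}}\,e_k,\qquad m=1,\dots,p .$$

Their prediction and estimation risks are, respectively,

$$r(\beta,m)=\sum_{k>m}\lambda(k)\beta^2(k)+\sigma^2m,\qquad R(\beta,m)=\sum_{k>m}\beta^2(k)+\sigma^2\sum_{k\le m}\frac1{\lambda(k)} .$$

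The rule of Akaike [1] and Mallows [12] selects

$$\bar m=\arg\min_m\big\{\|Y-X\hat\beta^m\|^2+2\sigma^2m\big\}=\arg\min_m\Big\{2\sigma^2m-\sum_{k\le m}Z^2(k)\Big\}. \tag{1.1}$$

As in [3], we fix positive numbers $\alpha,\gamma,L,P$ and take

$$\lambda(k)=Lk^{-\alpha},\qquad \mathcal W=\Big\{\beta:\ \sum_k k^\gamma\beta^2(k)\le P\Big\}.$$

Throughout the paper,

$$N=\frac{PL}{\sigma^2},\qquad r_\circ(\beta)=\min_m r(\beta,m),\qquad s=\sqrt{\frac{r_\circ(\beta)}{\sigma^2}}\ \ge 1 .$$

In this notation the main theorem of Chernousova and Golubev [3, Theorem 3] reads as follows.

**Theorem 1** *There is an absolute constant $K$ such that, for all $\beta\in\mathcal W$,*

$$\begin{aligned}\mathbf E\|\hat\beta^{\bar m}-\beta\|^2\le{}&\frac{2\sigma^2}{L}N^{\alpha/(\alpha+\gamma)}(s+K)^{2\gamma/(\alpha+\gamma)}+\frac{\sigma^2}{(\alpha+1)L}(s+K\alpha)^{2\alpha+2}\\&+\frac{K\sigma^2}{L\sqrt{2\alpha+1}}(s+K\alpha)^{2\alpha+1}+K\sigma^2 .\end{aligned}\tag{1.2}$$

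The proof in [3] has five lemmas, and most of its work goes into two steps. The first bounds exponential moments of $\sqrt{r(\beta,\bar m)}$. It splits the noise in the criterion into three parts, applies maximal inequalities from [6], and optimizes two auxiliary parameters. The second controls the weighted process $\sum_{k\le m}(\varepsilon_k^2-1)/\lambda(k)$ at $m=\bar m$, using a chaining bound from [5] and a dyadic decomposition.

Li and Werner [11] later treated general ordered filters, with an unspecified constant in front of the variance term. Their proof relies on the deviation theorem of Kneip [9], which is itself proved by chaining (see [10]). The passage from prediction error to estimation error has also been studied for other selection rules [2, 7, 8].

We keep the general plan of [3], which is to control $r(\beta,\bar m)$ first. The first step becomes a short computation once the noise in the criterion is left unsplit. The second step is not needed, because the stochastic error can be bounded one coordinate at a time without losing the leading constant. This gives the following bound.

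**Theorem 2** *For all $\beta\in\mathcal W$,*

$$\mathbf E\|\hat\beta^{\bar m}-\beta\|^2\le\frac{\sigma^2}{L}N^{\alpha/(\alpha+\gamma)}(s+8)^{2\gamma/(\alpha+\gamma)}+\frac{\sigma^2}{(\alpha+1)L}\big(s+9\sqrt{\alpha+1}\big)^{2\alpha+2}. \tag{1.3}$$

Thus the factor $2$ in (1.2) can be dropped, and for large $\alpha$ the shift $K\alpha$ can be replaced by one of order $\sqrt\alpha$.

*Proof of Theorem 1 from Theorem 2.* Let $K\ge13$. The first term of (1.3) is at most the first term of (1.2). If $\alpha\ge1$, the same holds for the second terms, since $9\sqrt{\alpha+1}\le13\alpha$. If $\alpha<1$, then $9\sqrt{\alpha+1}\le 13$, and the mean value theorem with $s+13\le14s$ gives

$$\frac{(s+13)^{2\alpha+2}}{\alpha+1}\le\frac{s^{2\alpha+2}}{\alpha+1}+26\cdot14^3\,s^{2\alpha+1}.$$

So (1.2) holds in both cases with $K=26\cdot14^3\sqrt3$. $\square$

Rate optimality follows at once. Put $q=1/(1+\alpha+\gamma)$. For $\beta\in\mathcal W$, the choice $m=\min(p,\lceil N^q\rceil)$ shows that $s^2\le2N^q+1$. Hence the right-hand side of (1.3) is $O(\sigma^2N^{q(\alpha+1)})$ as $\sigma\to0$. This is to be compared with

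$$R_\circ(\mathcal W)=\min_m\max_{\beta\in\mathcal W}R(\beta,m).$$

For $m<p$, the inner maximum equals $(\sigma^2/L)\big[N(m+1)^{-\gamma}+\sum_{k\le m}k^\alpha\big]$. In asymptotic statements we assume, as is implicit in [3], that the dimension does not restrict the cut-off, namely $p/N^q\to\infty$. The minimum is then attained at $m\sim(\gamma N)^q$, and

$$R_\circ(\mathcal W)=(1+o(1))\frac{\gamma^{-q\gamma}}{q(\alpha+1)}\,\frac{\sigma^2}{L}N^{q(\alpha+1)}, \tag{1.4}$$

which is of the same order. The next theorem supplies a constant.

**Theorem 3** *As $\sigma\to0$,*

$$\sup_{\beta\in\mathcal W}\mathbf E\|\hat\beta^{\bar m}-\beta\|^2\le(1+o(1))\,2(\alpha+1)\,q\gamma^{q\gamma}\,R_\circ(\mathcal W).$$

This implies Theorem 4 of [3], where the constant is $q\gamma^{q\gamma}\big[2(\alpha+1)+(\alpha+\gamma)^{(1+\alpha)(1-q)}\big]$. That constant is derived in [3] from (1.2) by means of formula (1.16) there, which lacks a factor $1/q$. Indeed,

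$$\min_m\{N(m+1)^{-\alpha-\gamma}+m\}\sim q^{-1}(\alpha+\gamma)^{q-1}N^q .$$

We therefore prove Theorem 3 separately in Section 2.3. Theorems 1 and 2 do not depend on that section.

**Remark.** The proofs also cover $p=\infty$ when $\sum_k\lambda(k)\beta^2(k)<\infty$. In that case $\bar m$ is defined by the last criterion in (1.1), which tends to $+\infty$ almost surely by the law of large numbers.

## 2 Proofs

### 2.1 Auxiliary facts

Put

$$\theta_k=\frac{\sqrt{\lambda(k)}\,\beta(k)}{\sigma},\qquad \rho(m)=\frac{r(\beta,m)}{\sigma^2}=m+\sum_{k>m}\theta_k^2,$$

and let $m_\circ$ minimize $\rho$, so that $\rho(m_\circ)=s^2$. The condition $\beta\in\mathcal W$ becomes $\sum_kk^{\alpha+\gamma}\theta_k^2\le N$, and the loss becomes

$$\frac L{\sigma^2}\|\hat\beta^{\bar m}-\beta\|^2=\sum_{k>\bar m}k^\alpha\theta_k^2+\sum_{k\le\bar m}k^\alpha\varepsilon_k^2 . \tag{2.1}$$

We use Ville's inequality [13]: a nonnegative supermartingale that starts at $1$ ever reaches the level $e^x$ with probability at most $e^{-x}$.

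The following lemma is a tail version of [3, Lemma 2]. The bound on $D_m$ in its proof is a special case of one used in Kneip's argument; see [10, inequality 7].

**Lemma 1** *For all $\beta$ and all $u\ge0$,*

$$\mathbf P\{\rho(\bar m)\ge(s+u)^2\}\le2e^{-u^2/16}.$$

*Proof.* Let $\eta_k=(\theta_k+\varepsilon_k)^2-\theta_k^2-1$ and $S_m=\sum_{k\le m}\eta_k$. By (1.1), $\bar m$ minimizes $\rho(m)-S_m$. Hence

$$S_{\bar m}-S_{m_\circ}\ge\rho(\bar m)-s^2. \tag{2.2}$$

The $\eta_k$ are independent, and for $|t|\le1/4$ a Gaussian integral gives

$$\log\mathbf Ee^{t\eta_k}=\frac{2t^2\theta_k^2}{1-2t}-t-\frac12\log(1-2t)\le4t^2(\theta_k^2+1). \tag{2.3}$$

Let $D_m$ be the sum of $\theta_k^2+1$ over $\min(m,m_\circ)<k\le\max(m,m_\circ)$. The definition of $\rho$ shows that $D_m\le\rho(m)+s^2$. Set

$$y=(s+u)^2,\qquad t=\frac{y-s^2}{8(y+s^2)}\in[0,1/8],\qquad Q_m=\exp\big\{t(S_m-S_{m_\circ})-4t^2D_m\big\}.$$

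By (2.3), applied to $t$ and to $-t$, the sequences $Q_{m_\circ},Q_{m_\circ+1},\dots$ and $Q_{m_\circ},Q_{m_\circ-1},\dots$ are supermartingales starting at $1$. On the event $\rho(\bar m)\ge y$, inequality (2.2) and $t\ge4t^2$ give

$$\begin{aligned}\log Q_{\bar m}&\ge t[\rho(\bar m)-s^2]-4t^2[\rho(\bar m)+s^2]\\&\ge t(y-s^2)-4t^2(y+s^2)=\frac{u^2(\sqrt y+s)^2}{16(y+s^2)}\ge\frac{u^2}{16}.\end{aligned}$$

So on this event one of the two supermartingales reaches $e^{u^2/16}$, and Ville's inequality applies. $\square$

### 2.2 Proof of Theorem 2

We first restate Lemma 1 as a comparison with an explicit random variable. Let $\mathcal E$ be standard exponential and put

$$U=\sqrt{32(1+\mathcal E)},\qquad V=(s+U)^2 .$$

For $u\ge0$ we have $\mathbf P\{U\ge u\}=\min\{1,e^{1-u^2/32}\}$. Since $\sqrt6<e$ and $V\ge s^2$, Lemma 1 gives, for every $y$,

$$\min\Big\{1,\sqrt{3\,\mathbf P\{\rho(\bar m)\ge y\}}\Big\}\le\mathbf P\{V\ge y\}. \tag{2.4}$$

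In particular, $V$ stochastically dominates $\rho(\bar m)$. Write $\|\cdot\|_\nu$ for the $L^\nu$ norm of a random variable. For $\nu\ge1$ we have $\mathbf E\mathcal E^\nu=\Gamma(\nu+1)\le\nu^\nu$, and therefore

$$\|U\|_{2\nu}\le\sqrt{32(1+\nu)}\le8\sqrt\nu . \tag{2.5}$$

*The bias.* Hölder's inequality gives the classical interpolation bound (see, e.g., [4])

$$\sum_{k>\bar m}k^\alpha\theta_k^2\le\Big(\sum_{k>\bar m}k^{\alpha+\gamma}\theta_k^2\Big)^{\frac\alpha{\alpha+\gamma}}\Big(\sum_{k>\bar m}\theta_k^2\Big)^{\frac\gamma{\alpha+\gamma}}\le N^{\frac\alpha{\alpha+\gamma}}\rho(\bar m)^{\frac\gamma{\alpha+\gamma}}.$$

Since $\mathbf E\rho(\bar m)\le\mathbf EV\le(s+8)^2$, Jensen's inequality yields

$$\mathbf E\sum_{k>\bar m}k^\alpha\theta_k^2\le N^{\alpha/(\alpha+\gamma)}(s+8)^{2\gamma/(\alpha+\gamma)}. \tag{2.6}$$

*The stochastic error.* We treat the coordinates separately, a device used for a stopping rule in [2]. Recall that $\mathbf E\varepsilon_k^2=1$, $\mathbf E\varepsilon_k^4=3$ and $\bar m\le\rho(\bar m)$. By the Cauchy–Schwarz inequality and (2.4),

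$$\mathbf E\,\varepsilon_k^2\mathbf 1\{\bar m\ge k\}\le\min\Big\{1,\sqrt{3\,\mathbf P\{\bar m\ge k\}}\Big\}\le\mathbf P\{V\ge k\}. \tag{2.7}$$

Multiply by $k^\alpha$ and sum over $k$. Using Minkowski's inequality and (2.5) in the last step, we get

$$\begin{aligned}\mathbf E\sum_{k\le\bar m}k^\alpha\varepsilon_k^2&\le\mathbf E\sum_{k\le V}k^\alpha\le\frac{\mathbf E(V+1)^{\alpha+1}}{\alpha+1}\\&\le\frac{\mathbf E(s+1+U)^{2\alpha+2}}{\alpha+1}\le\frac{(s+9\sqrt{\alpha+1})^{2\alpha+2}}{\alpha+1}.\end{aligned} \tag{2.8}$$

In view of (2.1), adding (2.6) and (2.8) proves (1.3). $\square$

### 2.3 Proof of Theorem 3

Below, $C_\alpha$ denotes constants that depend only on $\alpha$. The next bound requires no smoothness of $\beta$.

**Proposition 1** *Let $M\in\{1,\dots,p\}$ and $T=M^{\alpha+1}+\sum_{k>M}k^\alpha\theta_k^2$. Then*

$$\frac L{\sigma^2}\mathbf E\|\hat\beta^{\bar m}-\beta\|^2\le T+C_\alpha T^{(2\alpha+1)/(2\alpha+2)}.$$

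*Proof.* Put $\tau=T^{1/(\alpha+1)}\ge M$. Evaluating $\rho$ at $\min(p,\lfloor\tau\rfloor)$ gives $s^2\le\tau+\tau^{-\alpha}T=2\tau$. Consider the increasing function

$$g(y)=(y-s^2+1)\max(y,\tau)^\alpha,\qquad y\ge s^2 .$$

As $s\ge1$, we have $V-s^2+1\le s(1+U)^2$ and $V\le2\tau(1+U)^2$. Hence

$$\mathbf Eg(\rho(\bar m))\le\mathbf Eg(V)\le C_\alpha\tau^{\alpha+1/2}. \tag{2.9}$$

The right-hand side of (2.1) equals $G(\bar m)+\zeta(\bar m)$, where

$$G(m)=\sum_{k\le m}k^\alpha+\sum_{k>m}k^\alpha\theta_k^2,\qquad\zeta(m)=\sum_{k\le m}k^\alpha(\varepsilon_k^2-1).$$

If $m\le M$, then bounding $k^\alpha$ by $M^\alpha$ for $k\le M$ gives

$$G(m)\le T+M^\alpha[\rho(m)-\rho(M)].$$

If $m>M$, summation by parts gives

$$G(m)-G(M)=\sum_{M<k\le m}k^\alpha(1-\theta_k^2)=\sum_{j=M}^{m-1}c_j[\rho(m)-\rho(j)],$$

where $c_M=(M+1)^\alpha$ and $c_j=(j+1)^\alpha-j^\alpha$ for $j>M$. These weights are positive and sum to $m^\alpha$. Since $G(M)\le T$, $\rho(j)\ge s^2$ and $m\le\rho(m)$, in both cases

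$$G(m)\le T+g(\rho(m)).$$

By (2.9), $\mathbf EG(\bar m)\le T+C_\alpha\tau^{\alpha+1/2}$.

Finally,

$$\zeta(\bar m)\le\max_{m\le \min(p,s^2)}|\zeta(m)|+\sum_{s^2<k\le\bar m}k^\alpha\varepsilon_k^2 .$$

Doob's inequality $\|\max_{m\le l}|\zeta(m)|\|_2\le2\|\zeta(l)\|_2$ bounds the mean of the first term by $2\sqrt2\,s^{2\alpha+1}$. By (2.7), the mean of the second is at most $\mathbf E\sum_{s^2<k\le V}k^\alpha\le\mathbf Eg(V)$. Thus $\mathbf E\zeta(\bar m)\le C_\alpha\tau^{\alpha+1/2}$. $\square$

To prove Theorem 3, take $M=\lceil N^q\rceil$. Uniformly in $\beta\in\mathcal W$,

$$T\le M^{\alpha+1}+NM^{-\gamma}\le2M^{\alpha+1}=(2+o(1))N^{q(\alpha+1)} .$$

The assertion now follows from Proposition 1 and (1.4). $\square$
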